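# An Elementary Proof of the Solution Existence Theorem for Finite Horizon Optimal Economic Growth Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** V. T. Huong deduced from Filippov's Existence Theorem that a finite horizon optimal economic growth problem has a global solution whenever the utility function is continuous and concave and the per capita production function is continuous, nonnegative, and of at most linear growth. We give a short direct proof under the same assumptions. In terms of accumulated consumption and accumulated undiscounted utility, the task becomes the maximization of a continuous linear functional over a compact set of Lipschitz curves. The proof uses the Arzelà–Ascoli theorem, Jensen's inequality, and the fundamental theorem of calculus. It needs no weak convergence, no semicontinuity or closure theorem, and no measurable selection.

**Keywords:** Optimal economic growth · Optimal control · Solution existence · Jensen's inequality

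## 1 Introduction

How should an economy divide its output between present consumption and investment? Ramsey [12] turned this question into a variational problem, and Cass [3] and Koopmans [11] gave it the form now known as the *optimal economic growth problem*. Its solutions are usually sought through necessary conditions such as the Maximum Principle (see, e.g., [9]). To conclude that the best candidate found in this way is optimal, one needs to know that a solution exists.

For infinite horizon models, Becker, Boyd, and Sung [2] obtained existence from the Weierstrass theorem, using a semicontinuity theorem of Cesari. The results of d'Albis, Gourdel, and Le Van [5] and of Bartaloni [1] rest on weak compactness in spaces of integrable functions. For the finite horizon model with the propensity to save as the control, Huong [8, Theorem 3.1] proved existence for every continuous concave utility function and every continuous nonnegative per capita production function of at most linear growth. That proof checks the hypotheses of Filippov's Existence Theorem for Bolza problems [4, Theorem 9.3.i and Section 9.5], which carries the analytic work.

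The present paper proves Huong's theorem, with no added assumption, from three textbook facts. The idea is to record only what a feasible process does on average. On each time interval, mean consumption lies between zero and mean output, and mean utility is at most the utility of mean consumption. These inequalities contain no derivatives, so they survive uniform limits. When the interval shrinks to a point, they give back a feasible process that is at least as good.

Several ingredients are borrowed. Adjoining the accumulated payoff to the state and passing to the limit in difference quotients belong to the method of Filippov [6] and Cesari [4], which is the closest precursor of our argument. Jensen's inequality on small sets is a classical tool for semicontinuity; see [13] for a recent use. Accumulated consumption is a basic variable in [7]. In [1, Subsection 2.2], integration by parts and Jensen's inequality are combined to examine the finiteness of discounted utility. Our contribution is a formulation of the problem in which these devices give the whole existence proof, with no error term to estimate.

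Section 2 states the problem and the three facts. Section 3 contains the proof, and Section 4 treats the AK and Cobb–Douglas models. Section 5 compares the argument with earlier ones and records two by-products.

## 2 Preliminaries

We write $\mathbb R_+=[0,+\infty)$. Measurability, integrals, and "a.e." refer to the Lebesgue measure. For a function $f:[t_0,T]\to\mathbb R$ and $t_0\le a<b\le T$, put
$$
f[a,b]:=\frac{f(b)-f(a)}{b-a}.
$$
The function $f$ is *$L$-Lipschitz* if $|f[a,b]|\le L$ for all such $a,b$.

### 2.1 The Optimal Economic Growth Model

The data are a *per capita production function* $\phi:\mathbb R_+\to\mathbb R_+$, a *utility function* $\omega:\mathbb R_+\to\mathbb R$, and numbers $T>t_0\ge0$, $\lambda\ge0$, $\sigma>0$, $k_0\ge0$. The unknowns are the *capital-to-labor ratio* $k$ and the *propensity to save* $s$. Problem $(GP)$ of [8] reads
$$
\text{Maximize}\quad I(k,s):=\int_{t_0}^T\omega\big[(1-s(t))\phi(k(t))\big]e^{-\lambda t}\,dt \tag{1}
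$$
over absolutely continuous $k:[t_0,T]\to\mathbb R_+$ and measurable $s:[t_0,T]\to\mathbb R$ such that
$$
k(t_0)=k_0,\qquad \dot k=s\,\phi(k)-\sigma k\ \text{ a.e.},\qquad 0\le s\le1\ \text{ a.e.} \tag{2}
$$
Such a pair $(k,s)$ is a *feasible process*, and $c:=(1-s)\phi(k)$ is its *per capita consumption*. A feasible process that maximizes $I$ is a *global solution*. The economic derivation of the model can be found in [14, Chapter 5] and [8, Subsection 2.1].

### 2.2 Three Facts from Real Analysis

For the first two facts, see, e.g., [10].

**(F1) Fundamental theorem of calculus.** An absolutely continuous function on $[t_0,T]$, in particular a Lipschitz one, is differentiable a.e. and is an indefinite integral of its derivative. An indefinite integral of an integrable function $g$ is absolutely continuous and has derivative $g$ a.e. In particular, absolutely continuous functions can be integrated by parts.

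**(F2) Arzelà–Ascoli theorem.** Every sequence of $L$-Lipschitz functions on $[t_0,T]$ with a common value at $t_0$ has a uniformly convergent subsequence.

**(F3) Jensen's inequality.** If $\omega:\mathbb R_+\to\mathbb R$ is continuous and concave, and $c$ is measurable, essentially bounded, and nonnegative a.e. on $[a,b]$, then
$$
\frac1{b-a}\int_a^b\omega(c(t))\,dt\le\omega\Big(\frac1{b-a}\int_a^bc(t)\,dt\Big).
$$

To check (F3), let $m$ be the mean of $c$. If $m=0$, then $c=0$ a.e. and equality holds. If $m>0$, integrate $\omega(c(t))\le\omega(m)+p\,(c(t)-m)$, where $p$ is the slope of a supporting line of $\omega$ at $m$.

## 3 General Optimal Economic Growth Problems

The following statement is Theorem 3.1 of [8].

**Theorem 3.1.** *Let $\omega:\mathbb R_+\to\mathbb R$ be continuous and concave. Let $\phi:\mathbb R_+\to\mathbb R_+$ be continuous and satisfy, for some $\gamma\ge0$,*
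$$
\phi(k)\le(\gamma-\sigma)k+\gamma\qquad\text{for all }k\in\mathbb R_+. \tag{3}
$$
*Then $(GP)$ has a global solution.*

*Proof.* **Step 1: A uniform bound.** Along a feasible process, (2) and (3) give
$$
|\dot k|\le\phi(k)+\sigma k\le\gamma(k+1)\quad\text{a.e.}
$$
Hence $(k(t)+1)e^{-\gamma t}$ is nonincreasing, and $k+1\le R:=(k_0+1)e^{\gamma(T-t_0)}$. It follows that $|\dot k|\le\gamma R$ and $0\le c\le\max_{[0,R]}\phi$ a.e. As $\omega$ is continuous, there is a constant $L$ such that every feasible process satisfies $|\dot k|\le L$ and $|\omega(c)|\le L$ a.e.

**Step 2: A compact problem.** For a continuous function $k:[t_0,T]\to\mathbb R_+$, define the *accumulated output* and the *accumulated consumption* by
$$
y_k(t):=\int_{t_0}^t\phi(k(\tau))\,d\tau,\qquad
x_k(t):=y_k(t)-k(t)+k_0-\sigma\int_{t_0}^tk(\tau)\,d\tau .
$$
For absolutely continuous $k$, the differential equation in (2) is equivalent to
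$$
\dot x_k=(1-s)\phi(k)\quad\text{a.e.} \tag{4}
$$
Let $\mathcal K$ be the set of pairs $(k,w)$ of $L$-Lipschitz functions on $[t_0,T]$ such that $k\ge0$, $k(t_0)=k_0$, $w(t_0)=0$, and
$$
0\le x_k[a,b]\le y_k[a,b],\qquad w[a,b]\le\omega\big(x_k[a,b]\big)\qquad\text{whenever }t_0\le a<b\le T. \tag{5}
$$
For $(k,w)\in\mathcal K$, put
$$
J(w):=\int_{t_0}^Te^{-\lambda t}\dot w(t)\,dt=e^{-\lambda T}w(T)+\lambda\int_{t_0}^Te^{-\lambda t}w(t)\,dt. \tag{6}
$$

Given a feasible process $(k,s)$, let $w(t):=\int_{t_0}^t\omega(c(\tau))\,d\tau$ be its *accumulated utility*. By (4), $x_k[a,b]$ is the mean of $c$ on $[a,b]$. So (5) follows from $0\le c\le\phi(k)$ and (F3). Together with Step 1, this gives
$$
(k,w)\in\mathcal K\qquad\text{and}\qquad J(w)=I(k,s). \tag{7}
$$
In particular, $\mathcal K$ is nonempty, since $s\equiv0$, $k(t)=k_0e^{-\sigma(t-t_0)}$ is a feasible process.

Suppose that pairs $(k_n,w_n)\in\mathcal K$ converge uniformly to $(k,w)$. Since $\phi$ is uniformly continuous on bounded subsets of $\mathbb R_+$, we have $y_{k_n}\to y_k$ and $x_{k_n}\to x_k$ uniformly. Since $\omega$ is continuous, (5) passes to the limit for each fixed $a<b$. So do the other conditions defining $\mathcal K$. Thus $\mathcal K$ is closed in the uniform norm, and it is compact by (F2). The last expression in (6) is continuous in this norm. Therefore $J$ attains its maximum over $\mathcal K$ at some pair $(\bar k,\bar w)$.

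**Step 3: Return to $(GP)$.** By (F1), the Lipschitz functions $x_{\bar k}$ and $\bar w$ are both differentiable at almost every $a\in(t_0,T)$. Put $\bar c(a):=\dot x_{\bar k}(a)$ at these points and $\bar c(a):=0$ at all others. Letting $b\downarrow a$ in (5), we get
$$
0\le\bar c\le\phi(\bar k)\ \text{ everywhere},\qquad \dot{\bar w}\le\omega(\bar c)\ \text{ a.e.} \tag{8}
$$
Define $\bar s:=1-\bar c/\phi(\bar k)$ where $\phi(\bar k)>0$, and $\bar s:=0$ elsewhere. This function is measurable. By (8), it takes values in $[0,1]$ and satisfies $(1-\bar s)\phi(\bar k)=\bar c$ everywhere. Hence (4) holds, and $(\bar k,\bar s)$ is feasible. Finally, for any feasible process $(k,s)$ with accumulated utility $w$, (7) and (8) yield
$$
I(k,s)=J(w)\le J(\bar w)\le\int_{t_0}^Te^{-\lambda t}\omega(\bar c(t))\,dt=I(\bar k,\bar s).
$$
So $(\bar k,\bar s)$ is a global solution. $\square$

**Remark 3.1.** The proof requires neither monotonicity nor differentiability of $\omega$ and $\phi$. The slope of $\omega$ at $0$ may be infinite, $\phi$ may vanish, and the differential equation in (2) may have several solutions for the same control.

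For concave production functions, the growth condition holds automatically. This gives Theorem 3.2 of [8].

**Theorem 3.2.** *Problem $(GP)$ has a global solution whenever $\omega:\mathbb R_+\to\mathbb R$ and $\phi:\mathbb R_+\to\mathbb R_+$ are continuous and concave.*

*Proof.* For $k\ge1$, concavity gives $\phi(1)\ge\frac1k\phi(k)+(1-\frac1k)\phi(0)\ge\frac1k\phi(k)$. Hence $\phi(k)\le m(k+1)$ on $\mathbb R_+$, where $m:=\max_{[0,1]}\phi$. Thus (3) holds with $\gamma=m+\sigma$, and Theorem 3.1 applies. $\square$

## 4 Typical Optimal Economic Growth Problems

The *AK* and *Cobb–Douglas* technologies correspond to $\phi(k)=Ak^\alpha$ with $\alpha=1$ and $\alpha\in(0,1)$, respectively. For power utility functions, we recover Theorem 4.1 of [8].

**Theorem 4.1.** *If $\phi(k)=Ak^\alpha$ and $\omega(c)=c^\beta$, where $A>0$ and $\alpha,\beta\in(0,1]$, then $(GP)$ has a global solution.*

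*Proof.* Both functions are continuous, concave, and nonnegative on $\mathbb R_+$, so Theorem 3.2 applies. $\square$

## 5 Further Discussions

### 5.1 Comparison with the earlier arguments

A bound like that of Step 1 is common to all the approaches below. They differ in how they pass to the limit.

*The route through Filippov's theorem* [4, 6, 8] also uses the Arzelà–Ascoli theorem and differentiation a.e., but it needs two further results. The first is a closure theorem for differential inclusions whose convex right-hand sides vary with $(t,k)$. The second is a measurable selection theorem, which recovers the control.

In (5), the variation with $(t,k)$ has been removed from the concavity argument: the state is absorbed into $x_k$, and the discount factor is moved into $J$. The inequalities therefore hold exactly on every interval, however long, and their closedness is a matter of continuity alone. The control is recovered by one division.

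*The weak compactness route*, used in [1, 5] for other growth models, can be adapted to $(GP)$. One extracts a weakly convergent sequence of consumption or investment paths and identifies the limit of the states. One then shows that the constraints survive weak limits and that the utility integral is weakly upper semicontinuous, usually through Mazur's lemma. Our proof takes no limit of controls or derivatives, so it needs no compactness theorem for integrable functions and no property of weak limits.

*The Weierstrass argument of* [2] works with locally uniform convergence of capital paths, but it calls on Cesari's theorem for the upper semicontinuity of the objective. Elementary proofs of general semicontinuity theorems exist. The one in [13] uses the theorems of Egorov and Luzin and a chain of approximations. With the extra coordinate $w$, the objective (6) is linear and continuous, so no such theorem is needed.

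These methods cover much wider classes of problems. The simplification here uses the structure of $(GP)$: utility depends only on consumption, and consumption enters the state equation additively.

### 5.2 Regularity and compactness of the optimal trajectories

Proposition 5.4 of [8] shows that an optimal trajectory is Lipschitz when its saving policy is piecewise continuous. Under the assumptions of Theorem 3.1, this conclusion needs no condition on the policy.

**Proposition 5.1.** *Under the assumptions of Theorem 3.1, the trajectories of the global solutions of $(GP)$ have a common Lipschitz constant and form a nonempty compact set in the uniform norm.*

*Proof.* Step 1 provides the Lipschitz constant. Step 3 applies to every maximizer of $J$ over $\mathcal K$. Together with (7), it shows that $\max_{\mathcal K}J$ is the optimal value of $(GP)$, and that the optimal trajectories are exactly the first components of these maximizers. The maximizers form a nonempty closed subset of the compact set $\mathcal K$, so their first components form a nonempty compact set. $\square$

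The proof produces only a measurable saving policy. It does not address the questions raised in [8, Subsection 5.2] on the uniqueness and piecewise continuity of optimal policies.

## References

1. Bartaloni, F.: A utility maximization problem with state constraint and non-concave technology. arXiv:1409.1288 (2014)
2. Becker, R.A., Boyd, J.H., III, Sung, B.Y.: Recursive utility and optimal capital accumulation. I. Existence. J. Econom. Theory 47, 76–100 (1989)
3. Cass, D.: Optimum growth in an aggregative model of capital accumulation. Rev. Econ. Stud. 32, 233–240 (1965)
4. Cesari, L.: Optimization Theory and Applications. Springer, New York (1983)
5. d'Albis, H., Gourdel, P., Le Van, C.: Existence of solutions in continuous-time optimal growth models. Econom. Theory 37, 321–333 (2008)
6. Filippov, A.F.: On certain questions in the theory of optimal control. J. SIAM Control Ser. A 1, 76–84 (1962)
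7. Hindy, A., Huang, C.-F., Kreps, D.: On intertemporal preferences in continuous time: the case of certainty. J. Math. Econom. 21, 401–440 (1992)
8. Huong, V.T.: Solution existence theorems for finite horizon optimal economic growth problems. arXiv:2001.03298 (2020)
9. Huong, V.T., Yao, J.-C., Yen, N.D.: Optimal processes in a parametric optimal economic growth model. Taiwanese J. Math. 24, 1283–1306 (2020)
10. Kolmogorov, A.N., Fomin, S.V.: Introductory Real Analysis. Prentice-Hall, Englewood Cliffs (1970)
11. Koopmans, T.C.: On the concept of optimal economic growth. In: The Econometric Approach to Development Planning. North-Holland, Amsterdam (1965)
12. Ramsey, F.P.: A mathematical theory of saving. Econ. J. 38, 543–559 (1928)
13. Roskovec, T.G., Soudský, F.: An elementary proof of Acerbi Fusco minimizer existence theorem. arXiv:2302.03489 (2023)
14. Takayama, A.: Mathematical Economics. Dryden Press, Hinsdale (1974)
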